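# Refreshing Value Envelopes During Online RL: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value envelopes let an online learner benefit from offline data that it is not allowed to see. In the framework of Reboul and Halconruy (2025), they are computed once, before the first online episode. We ask what changes if the data holder can refresh them $q$ times during the online phase. For tabular MDPs with $Z$ state–action pairs, $T$ episodes and partial offline coverage, we determine the minimax regret up to horizon and logarithmic factors. It is the rate of a learner that owns the data, plus
$$Z\,(T/Z)^{1/(2q+2)}.$$
The price of not seeing the data therefore grows as $T^{1/2}$ with no refresh, as $T^{1/4}$ with one, and as $T^{1/6}$ with two. Our algorithm receives one number per pair at each refresh and uses it as a control variate. The lower bound allows adaptive refresh times and arbitrary messages, even messages polynomially longer than an envelope.

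## 1 Introduction

### 1.1 Motivation

Most theory for offline-to-online reinforcement learning (RL) gives the online learner the offline transitions. Reboul and Halconruy (2025), building on Gupta et al. (2022), propose a stricter arrangement that suits confidential data. The dataset is turned into upper and lower bounds on the optimal value function, called *value envelopes*, and only these bounds reach the learner. Their guarantee on the width of the envelopes assumes full coverage. In their experiments, UCBVI (Azar et al., 2017) initialized with the offline counts makes better use of the same data.

Under partial coverage there is a structural reason to expect a loss. The value of a well-covered pair depends on the uncovered pairs that follow it. The learner discovers those pairs online, when it no longer has the data needed to propagate its discoveries backwards.

Confidentiality, however, only requires that the data stay with their holder. The holder could be asked for new envelopes later, although each release may be slow or subject to approval. This raises the following question:

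> *How often, and when, must the envelopes be **refreshed** to be worth as much as the data?*

### 1.2 Contributions

Suppose that each covered pair has $n$ offline samples. Let $v$ be the sum, over uncovered pairs, of the variance of the optimal value at the next state.

1. We give an algorithm with $q$ refreshes whose regret is, up to horizon and logarithmic factors,
$$T/\sqrt n+\sqrt{vT}+Z\,(T/Z)^{1/(2q+2)}$$
(Theorem 1). The learner never receives an offline transition.
2. We prove that the last term is necessary, whatever the messages encode and however the refresh times are chosen (Theorem 2). The exponent of $T$ persists when only polylogarithmically many pairs are uncovered.
3. We deduce the minimax regret for every $q$ (Theorem 3). One refresh, after about $\sqrt{ZT}$ episodes, matches full access to the data at order $\sqrt T$. Matching it up to logarithmic factors in every regime takes $\Theta(\log T/\log\log T)$ refreshes.

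### 1.3 Organization of the paper

Section 2 defines the model and Section 3 describes the algorithm. Section 4 states the bounds and outlines their proofs. Section 5 discusses what remains open. Complete proofs are in the Appendix.

### 1.4 Related work

**Online RL with offline knowledge.** Hybrid algorithms keep access to the dataset (Xie et al., 2021; Song et al., 2022; Li et al., 2023; Huang et al., 2025). Tan and Xu (2024) analyze them by splitting the pairs into an offline part and an online part, as we do. At the other extreme, Reboul and Halconruy (2025) and Li and Zhang (2026) pass value information once. The latter show that a pretrained $Q$-function need not improve the worst-case rate in linear MDPs. To our knowledge, the regret between these two extremes has not been characterized.

**Limited adaptivity and communication.** Batched learning limits how often the policy changes (Perchet et al., 2016; Gao et al., 2019; Zhang et al., 2022). Our learner may change its policy after every episode, and only its contacts with the holder are counted. We borrow from that literature the geometric schedule and the idea of finding a time window that the schedule misses. Federated RL counts the communication rounds needed to compute an accurate policy or $Q$-function (Woo et al., 2024; Salgia and Chi, 2024). In our problem the timing of the rounds matters, because one party is paying regret while it gathers information.

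**Variance reduction.** Subtracting a reference value function is due to Sidford et al. (2018) and, for regret, Zhang et al. (2020). In the latter work, each state fixes its reference at its own time. We must fix all references at $q$ common times, including at states that have hardly been visited.

**Elimination and exploration.** Eliminating actions through upper and lower bounds appears in Even-Dar et al. (2006), Lykouris et al. (2021) and Xu et al. (2021). Reboul and Halconruy also suggest it in their conclusion. Our exploration routine combines inverse-count bonuses, as in Ménard et al. (2021), with the step sizes of Jin et al. (2018).

## 2 Statistical setting

**Markov decision process.** The MDP has horizon $H\ge2$, state layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set, and an initial law $\rho$ on $\mathcal S_1$. There are $Z$ state–action pairs $z=(s,a)$ in total. Rewards $r(z)\in[0,1]$ are known. A pair in layer $h<H$ moves to layer $h+1$ according to an unknown law $P_z$.

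We write $P_zf$ for the mean of $f$ under $P_z$. The optimal values are $V^\star$ and $Q^\star$, and $\sigma(z)$ is the standard deviation of $V^\star$ under $P_z$, with $\sigma=0$ on layer $H$.

**Offline data.** A known set $\mathcal C$ of pairs is *covered*. For each $z\in\mathcal C$, a *holder* owns $n$ independent samples from $P_z$. Nothing is assumed about the other pairs. We set
$$v=\sum_{z\notin\mathcal C}\sigma(z)^2,$$
which the learner does not need to know. If $m$ pairs are uncovered, then $v\le mH^2$.

This model includes datasets of $K$ independent trajectories. If the behavior policy visits every pair of $\mathcal C$ with probability at least $d$, then each has at least $n=\lfloor Kd/2\rfloor$ visits, except with probability $Ze^{-Kd/8}$. One keeps the successors observed at the first $n$ visits.

**Online algorithms.** The learner plays policies $\pi^1,\dots,\pi^T$, where $T\ge Z$, and
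$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E_{s\sim\rho}\big[V^\star(s)-V^{\pi^t}(s)\big].$$

**Definition 1.** In a *$(q,k)$-protocol*, the holder may send one message before the first episode. It sends at most $q$ further messages, called *refreshes*, when the learner requests them between episodes. Each message has $kZ$ bits and may depend arbitrarily on the dataset and on the whole online history. The learner has no other access to the dataset.

The two-stage framework, with envelopes stored in finite precision, is the case $q=0$.

We put $L=\ln(10HZT^2/\delta)$ for a confidence level $\delta\in(0,1)$. The notation $a\lesssim b$ means $a\le C(HL)^Cb$ for an absolute constant $C$. In particular, the hidden factor does not depend on $q$. We write $\asymp$ when the inequality holds in both directions.

## 3 Method: Refreshed Envelopes

### 3.1 From bounds to control variates

We follow the notation of Reboul and Halconruy. The learner maintains envelopes $\widetilde W\le Q^\star\le\widetilde U$ and sets
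$$W(s)=\max_a\widetilde W(s,a),\qquad U(s)=\max_a\widetilde U(s,a),\qquad D=U-W,\qquad M=\tfrac12(U+W).$$
Their bonus has two parts, one driven by the variance of the midpoint $M$ and one by the width $D$. The first does not vanish as the envelopes tighten.

A refresh removes this first part on covered pairs. The learner sends its current midpoint $\Phi$, and the holder returns an average $y(z)\approx P_z\Phi$ for each $z\in\mathcal C$. This is the same information as the midpoint of the $Q$-envelope produced by one offline backup of $(W,U)$. The learner then uses the identity
$$Q^\star(z)=r(z)+P_z\Phi+P_z(V^\star-\Phi).$$
Only the last term must be estimated online, and its variance is controlled by the width at the time of the refresh.

### 3.2 Envelope-based algorithm

Each pair carries a reference function $\Phi_z$ and a number $y(z)$. Both stay equal to zero on uncovered pairs. Given $N=N(z)\ge2$ online successors of $z$, with empirical law $\widehat P_z$, let $\widehat{\mathrm{sd}}_z$ be the standard deviation under $\widehat P_z$. Define
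$$\hat s=\widehat{\mathrm{sd}}_z(M-\Phi_z),\qquad \hat d=\sqrt{\widehat P_zD^2},\qquad b=(2\hat s+\hat d)\sqrt{\frac LN}+\frac{10HL}{N}+\eta .$$
The update is
$$
\begin{aligned}
\widetilde U(z)&\leftarrow\min\big\{\widetilde U(z),\ r(z)+y(z)+\widehat P_z(U-\Phi_z)+b\big\},\\
\widetilde W(z)&\leftarrow\max\big\{\widetilde W(z),\ r(z)+y(z)+\widehat P_z(W-\Phi_z)-b\big\}.
\end{aligned}\tag{1}
$$
The parameters are
$$i_{\max}=\lfloor\log_2(T/Z)\rfloor,\qquad \ell=\Big\lceil\frac{i_{\max}+1}{q+1}\Big\rceil,\qquad n'=\lfloor n/L\rfloor,\qquad \eta=H\sqrt{L/n'}+H/T .$$
We may assume $n\ge L$, since Theorem 1 is otherwise trivial.

**Algorithm 1 (Refreshed envelopes).** Start with $\widetilde W=\widetilde U=r$ on layer $H$ and $(\widetilde W,\widetilde U)=(0,H)$ elsewhere. Set $\Phi_z=0$ and $y(z)=\underline\sigma(z)=0$ for all $z$. Run phases $i=0,1,\dots$ until $T$ episodes have been played.

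1. *Refresh.* If $i$ is a positive multiple of $\ell$, set $\Phi_z\leftarrow M$ for all $z\in\mathcal C$. The holder returns $y(z)$, the average of $M$ over $n'$ unused samples of $z$, rounded to a multiple of $H/T$.
2. *Eliminate.* Call $a$ *active* at $s$ if $\widetilde U(s,a)\ge W(s)$.
3. *Explore.* Set $c(z)=1+Z\,\underline\sigma(z)^2/\sum_{z'}\underline\sigma(z')^2$, with $0/0=0$. Run Algorithm 2 from scratch $H$ times, for $2^iZ$ episodes each. For $z$ in layer $h$, compute $N(z)$ and $\widehat P_z$ from run $h$ only.
4. *Update.* For $h=H-1,\dots,1$, apply (1) to the pairs of layer $h$ with $N\ge2$, using the envelopes just computed on layer $h+1$. For the uncovered pairs among them, set
$$\underline\sigma(z)\leftarrow\big(\hat s-\hat d/2-3H\sqrt{L/N}\big)_+ .$$
Set $\underline\sigma(z)\leftarrow0$ for all other pairs.

If the envelopes ever cross, the algorithm stops updating and plays arbitrarily.

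### 3.3 Covering the active policies

The reference must be accurate wherever *later* policies may go. The following routine explores on behalf of all active policies at once.

Let $\alpha_j=(H+1)/(H+j)$ and $\alpha_j^l=\alpha_l\prod_{u=l+1}^j(1-\alpha_u)$.

**Algorithm 2 (Covering).** Start with $G(z)=H$. Let $G(s)$ be the maximum of $G(s,a)$ over active actions, with $G=0$ after layer $H$. In each episode, play active actions greedily for $G$. At the $l$-th visit to $z$, record the value $X_l$ of $G$ at the next state. At the end of an episode containing the $j$-th visit to $z$, set
$$G(z)\leftarrow\min\Big\{G(z),\ \frac{c(z)}{c(z)+j}+\frac{4H^3L}{j}+\Big(1+\frac1H\Big)\sum_{l\le j}\alpha_j^lX_l\Big\}.\tag{2}$$

## 4 Theoretical bounds

### 4.1 Regret with $q$ refreshes

**Theorem 1 (Upper bound).** *For every $q\ge0$, Algorithm 1 is a $(q,\lceil\log_2(T+1)\rceil)$-protocol. With probability at least $1-\delta$,*
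$$\mathrm{Regret}(T)\lesssim\frac{T}{\sqrt n}+\sqrt{vT}+Z\Big(\frac TZ\Big)^{\frac1{2q+2}} .$$

For example, with $m\ge1$ uncovered pairs and a single refresh, the regret is $\lesssim T/\sqrt n+\sqrt{mT}$ as soon as $T\ge Z^3/m^2$.

**Remark 1 (Privacy).** Each offline sample enters at most one average. Adding Laplace noise of scale $H/(n'\epsilon_0)$ to each average, before clipping to $[0,H]$ and rounding, makes the messages $\epsilon_0$-differentially private with respect to one recorded successor. It suffices to increase $\eta$ by $HL/(n'\epsilon_0)$, which adds $T/(n\epsilon_0)$ to the bound.

**Theorem 2 (Lower bound).** *Let $q\ge0$, $k\ge1$ and $m\le Z\le T$ be integers such that*
$$12800\,(q+1)^5k\le\min\Big\{m,\ \frac mZ\Big(\frac Tm\Big)^{\frac1{q+1}}\Big\}.\tag{3}$$
*Consider any protocol with $q$ refreshes and messages of $kZ$ bits, even one whose holder knows $P_z$ exactly on $\mathcal C$. There is an MDP with horizon $3$, at most $Z$ pairs, and at most $m$ uncovered pairs, all deterministic, on which*
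$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{c_0}{(q+1)^4}\sqrt{Zm}\,\Big(\frac Tm\Big)^{\frac1{2q+2}},$$
*where $c_0>0$ is absolute. On the same family of MDPs, a learner that knows $P_z$ on $\mathcal C$ has expected regret at most $m$.*

These instances have $v=0$. For $m=Z$, the bound matches the last term of Theorem 1. For fixed $q$, it continues to hold up to order $\min\{Z,(T/Z)^{1/(q+1)}\}$ bits per pair.

To combine the two theorems, take $k=\lceil\log_2(T+1)\rceil$ and $\delta=1/T$. Consider the instances with horizon at most $H$, at most $Z$ pairs, $n$ samples per covered pair, and uncovered variance at most $v$. Let $\mathfrak R_q$ be the minimax expected regret with $q$ refreshes and messages of $kZ$ bits. Let $\mathfrak R_{\rm full}$ be the minimax expected regret of a learner that owns the dataset.

**Theorem 3 (Minimax regret).** *If $H\ge3$ and $T\ge Z\ge12800\,k^6$, then for every $q\ge0$,*
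$$\mathfrak R_q\asymp\min\Big\{\sqrt{ZT},\ \frac T{\sqrt n}+\sqrt{vT}+Z\Big(\frac TZ\Big)^{\frac1{2q+2}}\Big\},$$
$$\mathfrak R_{\rm full}\asymp\min\Big\{\sqrt{ZT},\ \frac T{\sqrt n}+\sqrt{vT}+Z\Big\}.$$

Thus $q=\lceil\ln T/\ln\ln T\rceil$ always gives $\mathfrak R_q\asymp\mathfrak R_{\rm full}$. Conversely, fix $H$ and take $v=0$, $n\ge T^2$ and $T\ge Z^2$. If $q=o(\ln T/\ln\ln T)$, then $\mathfrak R_q/\mathfrak R_{\rm full}$ outgrows every power of $\ln T$.

### 4.2 Proof Sketch

**Width of the reference.** After $t$ episodes, the inverse visit count has mean $\lesssim Z/t$ under every active policy. Ignoring the offline error, the squared width $D^2$ therefore also has mean $\lesssim Z/t$. Active sets only shrink, so this remains true under all later policies.

**Cost of a stale reference.** Suppose the last refresh occurred at time $t'$. By Cauchy–Schwarz, covered pairs contribute an error of order $\sqrt{Z/t'}\sqrt{Z/t}$ at time $t$. The resulting regret is of order $Z\sqrt{t/t'}$. A geometric schedule keeps $t/t'$ below about $(T/Z)^{1/(q+1)}$.

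**No schedule does better.** We build $q+1$ regions with geometrically decreasing probabilities. Each region has its own time window. Before that window, its uncovered pairs are mostly unseen, so the holder cannot tell which part of its data will matter. By the end of the window, the regret has already been paid. The windows are disjoint, and $q$ refreshes must miss one of them.

## 5 Discussion and conclusion

Under partial coverage, the worth of an envelope depends strongly on when it is computed. In the worst case, a short summary prepared in advance leaves the regret at its data-free rate. A summary of the same size prepared after a warm-up recovers the full-access rate at order $\sqrt T$. Each further refresh lowers the exponent of the remaining price by an amount that we determine exactly.

Two points remain open. We have not optimized the dependence on $H$, which is polynomial. Also, when $q\ge1$ and the number $m$ of uncovered pairs is much smaller than $Z$, Theorems 1 and 2 agree on the exponent of $T$ but not on the prefactor. Closing that gap seems to require understanding how well a short message can guide the learner to the uncovered pairs.

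# Appendix

## A Upper bound: Proof of Theorem 1

### A.1 Notation

Put $\lambda=(T/Z)^{1/(q+1)}$, so that $2^\ell\le4\lambda$. Phase $i$ starts after $HZ(2^i-1)$ episodes. Since $H\ge2$, only phases $i\le i_{\max}$ can start. The number of refreshes is therefore at most $\lfloor i_{\max}/\ell\rfloor\le\min\{q,L\}$, and the holder never runs out of samples. Each $y(z)$ takes one of $T+1$ values, which gives the stated message length.

| Symbol | Meaning in phase $i$ |
|---|---|
| $\Pi_i$ | Deterministic policies that use only active actions |
| $g_i(z)$ | $c(z)/(c(z)+N(z))$, with $g_{-1}\equiv1$ |
| $D_i$, $\widetilde D_i$ | $U-W$ and $\widetilde U-\widetilde W$ after the update, with $D_{-1}\equiv H$ |
| $D^\circ$ | Width at the last refresh: $D_{i^\circ}$, where $i^\circ=\ell\lfloor i/\ell\rfloor-1\ge i-\ell$ |

The envelope intervals are nested. Hence $\Pi_{i+1}\subseteq\Pi_i$ and $D_i\le D_{i-1}\le D^\circ$.

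For a function $f\ge0$ of the pair or of its state, and for $p\in\{1,2\}$, set
$$\|f\|_p=\max_{h\le H}\ \max_{\pi\in\Pi_i}\big(\mathbb E^\pi f(z_h)^p\big)^{1/p}.$$
Then $\|ff'\|_1\le\|f\|_2\|f'\|_2$. A bound on $\|f\|_p$ obtained in one phase remains valid in later phases.

### A.2 Preliminary lemmas

**Lemma 1 (Coverage).** *Run Algorithm 2 for $\tau\le T$ episodes with weights $c\ge1$ satisfying $\sum_zc(z)\le2Z$. Let $N$ be the final counts and $g=c/(c+N)$. Except with probability $(ZT+1)e^{-L}$, every active policy satisfies*
$$\mathbb E^\pi\sum_hg(z_h)\le CH^3L^2Z/\tau .$$

*Proof.* Let $G_t$ be the table at the start of episode $t$, and let $G_\infty$ be the final table. The tables are nonincreasing in $t$ and take values in $[0,H]$.

Fix $z$ and $j\le\tau$. If the $l$-th visit to $z$ occurs in episode $t_l$, then $X_l$ has conditional mean $P_zG_{t_l}$. Put $X_l=0$ if there is no such visit. By Lemma 8, $\alpha_j^lX_l\le2H^2/j$. Apply Lemma 6 with $\theta=1/H$ and take a union bound. For all $z$ and all $j\le N(z)$, we get
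$$\frac{4H^3L}j+\Big(1+\frac1H\Big)\sum_{l\le j}\alpha_j^lX_l\ \ge\ \sum_{l\le j}\alpha_j^lP_zG_{t_l}\ \ge\ P_zG_\infty .$$
Thus $G_\infty(z)\ge\min\{H,\ g(z)+P_zG_\infty\}$. Since $g\le1$, backward induction gives $\mathbb E^\pi\sum_hg(z_h)\le\mathbb E_\rho G_\infty$ for every active $\pi$.

Let $\Sigma_h=\sum_tG_t(s_h^t)$. Lemma 6 with $\theta=1$, applied to the initial states, yields
$$\tau\,\mathbb E_\rho G_\infty\le\sum_t\mathbb E_\rho G_t\le2\Sigma_1+2HL .$$

By greediness, $\Sigma_h=\sum_tG_t(z_h^t)$. The first visit to a pair contributes $H$. Its $(j+1)$-th visit contributes at most the second entry of the minimum in (2). Since $\sum_{j\ge l}\alpha_j^l=1+1/H$,
$$\Sigma_h\le\sum_{z\text{ in layer }h}\Big[H+\big(c(z)+4H^3L\big)(1+\ln\tau)\Big]+\Big(1+\frac1H\Big)^2\Sigma_{h+1}.$$
Unrolling from $\Sigma_{H+1}=0$ gives $\Sigma_1\le CH^3L^2Z$. ∎

**Lemma 2 (Good event).** *With probability at least $1-\delta$, the following hold in every completed phase $i$. First, $\|g_i\|_1\lesssim2^{-i}$. Second, every pair to which (1) is applied satisfies*

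- **(E1)** $\ |y(z)-P_z\Phi_z|\le\eta$;
- **(E2)** $\ |(\widehat P_z-P_z)(V^\star-\Phi_z)|\le2\,\widehat{\mathrm{sd}}_z(V^\star-\Phi_z)\sqrt{L/N}+10HL/N$;
- **(E3)** $\ |\widehat{\mathrm{sd}}_z(V^\star)-\sigma(z)|\le3H\sqrt{L/N}$;
- **(E4)** $\ \widehat P_zD_i\le(1+1/H)P_zD_i+2H^2L/N$;
- **(E5)** $\ \widehat P_zF^2\le2P_zF^2+2H^2L/N$ *for* $F\in\{D_i,D^\circ\}$.

*Proof.* The bound on $g_i$ is Lemma 1, applied to run $h$ for layer $h$. Property (E1) is Hoeffding's inequality, because each refresh uses samples independent of the submitted function.

For the other properties, generate in advance an i.i.d. sequence of successors for each run and each pair. The $j$-th visit uses the $j$-th entry. Condition on everything preceding step 3 of the phase. Then $\Phi_z$ and $D^\circ$ are fixed, and the $H$ runs are independent.

The new envelopes on layer $h+1$ depend only on runs $h+1,\dots,H$. They are therefore independent of the sequences of run $h$. As long as the algorithm is updating, they satisfy $0\le W\le U\le H$.

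For each fixed $N\in\{2,\dots,T\}$, Lemma 7 gives (E2) and (E3), and Lemma 6 gives (E4) and (E5). A union bound over $N$ handles the random counts. The failure probability per phase is at most
$$\big[H(ZT+1)+2Z+9ZT\big]e^{-L}\le10HZTe^{-L},$$
and there are at most $T$ phases. ∎

We work on this event from now on.

**Lemma 3 (Validity).** *At all times $\widetilde W\le Q^\star\le\widetilde U$. Every updated uncovered pair satisfies*
$$|\hat s-\sigma(z)|\le\hat d/2+3H\sqrt{L/N},\qquad\underline\sigma(z)\le\sigma(z)\le\underline\sigma(z)+\hat d+6H\sqrt{L/N}.\tag{4}$$

*Proof.* We use induction over updates. When $z$ is updated, $W\le V^\star\le U$ on the next layer, so $|V^\star-M|\le D/2$ there. The triangle inequality for standard deviations gives
$$\big|\widehat{\mathrm{sd}}_z(V^\star-\Phi_z)-\hat s\big|\le\hat d/2 .$$
Together with (E1) and (E2), this yields
$$\big|Q^\star(z)-r(z)-y(z)-\widehat P_z(V^\star-\Phi_z)\big|\le b .$$
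Since $\widehat P_zW\le\widehat P_zV^\star\le\widehat P_zU$, the update (1) preserves validity. On uncovered pairs $\Phi_z=0$, so the first display and (E3) give (4). ∎

Define the *local error* of phase $i$ as follows. On layers $h<H$, let $\varepsilon(z)=\min\{H,\ 2b+2H^2L/N\}$ if $N\ge2$, and $\varepsilon(z)=H$ otherwise. On layer $H$, let $\varepsilon=0$.

**Lemma 4 (Propagation).** *For $p\in\{1,2\}$, both $\|\widetilde D_i\|_p$ and $\|D_i\|_p$ are at most $3H\|\varepsilon\|_p$. Every $\pi\in\Pi_{i+1}$ satisfies $\mathbb E_\rho[V^\star-V^\pi]\le6H^2\|\varepsilon\|_1$.*

*Proof.* Let $\bar\pi$ be greedy for the updated $\widetilde U$. Then $\bar\pi\in\Pi_{i+1}\subseteq\Pi_i$ and $D_i(s)\le\widetilde D_i(s,\bar\pi(s))$. By (1), (E4) and $\widetilde D_i\le H$,
$$\widetilde D_i(z)\le\varepsilon(z)+(1+1/H)P_zD_i .$$
For $z$ in layer $h$, unrolling gives
$$\widetilde D_i(z)\le3\,\mathbb E^{\bar\pi}\Big[\sum_{h'\ge h}\varepsilon(z_{h'})\ \Big|\ z_h=z\Big].$$
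A policy that follows some $\pi\in\Pi_i$ and switches to $\bar\pi$ at a given layer also belongs to $\Pi_i$. Jensen's and Minkowski's inequalities now give both norm bounds.

If $a$ is active at $s$ in phase $i+1$, then $\widetilde U(s,a)\ge W(s)$. Hence
$$V^\star(s)-Q^\star(s,a)\le\big(V^\star(s)-W(s)\big)+\big(\widetilde U(s,a)-Q^\star(s,a)\big)\le D_i(s)+\widetilde D_i(s,a).$$
The last claim follows from $\mathbb E_\rho[V^\star-V^\pi]=\sum_h\mathbb E^\pi[V^\star(s_h)-Q^\star(z_h)]$. ∎

**Lemma 5 (Local errors).** *Let $\psi(z)=\sqrt{P_z(D^\circ)^2}$, with $\psi=0$ on layer $H$. Pointwise,*
$$\varepsilon\lesssim\sqrt{g_i}+\eta,\tag{5}$$
$$\varepsilon\lesssim\Big(\sqrt{v/Z}+\psi+\sqrt{g_{i-1}}+\sqrt{g_i}\Big)\sqrt{g_i}+\eta .\tag{6}$$

*Proof.* Fix $z$ in a layer $h<H$. If $g_i(z)\ge1/2$, both claims follow from $\varepsilon\le H$. Otherwise $N>c\ge1$, so $N\ge2$ and $1/N\le2g_i/c$. Thus
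$$\varepsilon\lesssim(\hat s+\hat d)\sqrt{g_i/c}+g_i+\eta .\tag{7}$$
Since $\hat s,\hat d\le H$, this proves (5). Moreover, (E5) and $D_i\le D^\circ$ give $\hat d\lesssim\psi+\sqrt{g_i}$. It remains to bound $\hat s$.

*Covered pairs.* After a refresh, nestedness gives $|M-\Phi_z|\le D^\circ/2$. Before the first refresh, $\hat s\le H/2$ and $D^\circ\equiv H$. In both cases, (E5) yields
$$\hat s\le\tfrac12\sqrt{\widehat P_z(D^\circ)^2}\lesssim\psi+\sqrt{g_i}.$$

*Uncovered pairs.* By (4), $\hat s\lesssim\sigma+\psi+\sqrt{g_i}$. Let $\underline\sigma$ be the estimate used to define $c$ in this phase. We claim that
$$\sigma\lesssim\underline\sigma+\psi+\sqrt{g_{i-1}} .$$
If $g_{i-1}(z)\ge1/2$, this follows from $\sigma\le H$. Otherwise it follows from (4) and (E5) in phase $i-1$, together with $D_{i-1}\le D^\circ$. Finally, the definition of $c$ and (4) give
$$\frac{\underline\sigma(z)^2}{c(z)}\le\frac1Z\sum_{z'}\underline\sigma(z')^2\le\frac vZ .$$
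Substituting these bounds into (7) proves (6). ∎

### A.3 Proof of Theorem 1

Lemma 4 with $p=2$, inequality (5) and Lemma 2 give
$$\|D_i\|_2\lesssim2^{-i/2}+\eta$$
for every completed phase. The same bound holds for $i=-1$. It is proved separately in each phase, so the hidden factors do not accumulate. Applying it to $i^\circ\ge i-\ell$, we obtain
$$\|\psi\|_2\le\|D^\circ\|_2\lesssim\sqrt\lambda\,2^{-i/2}+\eta .$$
Cauchy–Schwarz in (6) then gives
$$\|\varepsilon\|_1\lesssim\sqrt{v/Z}\,2^{-i/2}+\sqrt\lambda\,2^{-i}+\eta .$$

Phase $i+1$ plays policies of $\Pi_{i+1}$ for at most $H2^{i+1}Z$ episodes, and $2^{i+1}Z\le T$. By Lemma 4, its regret is
$$\lesssim\sqrt{v\,2^iZ}+Z\sqrt\lambda+2^iZ\eta\ \le\ \sqrt{vT}+Z\sqrt\lambda+T\eta .$$
Phase $0$ costs at most $H^2Z$. There are at most $L$ further phases, and $T\eta\lesssim T/\sqrt n+1$. Summing proves the theorem. ∎

## B Lower bound: Proof of Theorem 2

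Within one region, the learner must guess the sign of an inner product between a vector known to the holder and a vector discovered online. This is in the spirit of the one-way lower bound for Hamming distance (Jayram et al., 2008). We give a direct proof, which also accounts for online samples.

**Parameters.** Let $J=q+1$ and set
$$\alpha=\frac1{100J^2},\qquad w=1600J^4k,\qquad B=\Big\lfloor\frac m{8Jw}\Big\rfloor,\qquad m_0=Bw,\qquad S_0=B\Big\lfloor\frac Z{8JB}\Big\rfloor,$$
$$\mu=\big\lfloor(T/m)^{1/J}\big\rfloor,\qquad\gamma^2=\frac{S_0w}{m_0\mu}.$$
The left side of (3) equals $8Jw$. Therefore $B\ge1$ and $\mu\ge4wZ/m\ge2$, and
$$\frac m{16J}\le m_0\le\frac m{8J},\qquad\frac Z{16J}\le S_0\le\frac Z{8J}.$$
It follows that
$$\gamma\le1,\qquad S_0\ge1/\alpha,\qquad JkZ\le\alpha S_0w .\tag{8}$$

**Instances.** The actions are $\pm1$. Layer 3 has two states, with rewards $0$ and $1$. All other rewards are zero.

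There are $J$ regions, indexed by $j=0,\dots,J-1$, each made of $B$ groups. A group has $S_0/B$ initial states and $w$ *keys*. Let $K_s$ be the set of keys in the group of $s$.

- Each key $u$ has a sign $x_u$ and two states $(u,\pm1)$ in layer 2. From $(u,o)$, both actions lead to the state with reward $(1+ox_u)/2$. These are the only uncovered pairs.
- Each initial state $s$ has signs $(\xi_{s,u})_{u\in K_s}$, and
$$P_{s,a}(u,o)=\frac{1+ao\gamma\,\xi_{s,u}}{2w},\qquad u\in K_s .$$
- The law $\rho$ spreads mass $p_j=\alpha\mu^{-j}$ uniformly over the $S_0$ initial states of region $j$. The remaining mass follows an idle path to reward $0$.

There are $2JS_0+4Jm_0+8\le Z$ pairs, of which $4Jm_0\le m$ are uncovered. A direct computation gives
$$Q^\star(s,a)=\frac12+\frac{a\gamma}{2w}\,\Gamma_s,\qquad\Gamma_s=\sum_{u\in K_s}\xi_{s,u}x_u .\tag{9}$$

A learner that knows the covered transitions can act greedily while assigning value $1$ to unvisited key states. Its regret in an episode is at most the probability of reaching such a state. Its total expected regret is therefore at most $m$, which proves the last claim of the theorem.

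For the lower bound, draw all signs independently and uniformly. It suffices to bound the average regret under this prior.

**Step 1: a missed window.** Put $t_j=m_0\mu^j$, so that $t_J\le T$. Window $j$ consists of the episodes $t_j<t\le t_{j+1}$. Let $E_j$ be the event that no refresh is requested immediately before an episode of window $j$.

There are $J$ windows and at most $J-1$ refreshes. Hence some $j$ has $\mathbb P(E_j)\ge1/J$. Fix this $j$. From now on, $\xi$, $x$ and sums over $s$ refer to region $j$.

**Step 2: what the learner knows.** For each episode $t$, generate in advance the initial state $s_t$. Unless $s_t$ is idle, also generate a uniform key $u_t\in K_{s_t}$ and a sign $o_t$ of mean $\gamma\xi_{s_t,u_t}$. Action $a$ then leads to $(u_t,ao_t)$, which has the required law.

Let $\mathcal V$ be the set of keys of region $j$ drawn by time $t_j$. Each key belongs to $\mathcal V$ with probability at most $p_jt_j/m_0=\alpha$. Define $\mathcal Y=(\mathcal F,O,\mathsf M)$ as follows:

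- $\mathcal F$ contains the random seeds of the protocol, all $(s_t,u_t)$, all signs attached to the other regions (including their $o_t$), and $(x_u)_{u\in\mathcal V}$.
- $O$ contains the signs $o_t$ of the episodes $t\le t_{j+1}$ that start in region $j$.
- $\mathsf M$ contains the messages sent before episode $t_j$ starts, padded to $JkZ$ bits.

This construction has three consequences.

(a) $\mathcal F$ is independent of $\xi$.

(b) The messages $\mathsf M$ are determined by $\xi$, the dataset, $\mathcal F$ and $O$. Hence, given $(\xi,\mathcal Y)$, the signs $(x_u)_{u\notin\mathcal V}$ are independent and uniform. In particular,
$$\bar\xi:=\mathbb E[\xi\mid\mathcal Y]=\mathbb E[\xi\mid\mathcal Y,x].$$

(c) From $(\mathcal Y,x)$, one can simulate the learner until its first request in window $j$, or until that window ends. Thus $E_j$ is determined by $(\mathcal Y,x)$. On $E_j$, so are all policies played in the window.

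**Step 3: the information is small.** Given $\xi$ and $\mathcal F$, the signs in $O$ are independent. Each has relative entropy at most $\gamma^2$ with respect to a uniform sign. By (a) and (8), the mutual information satisfies
$$\mathrm I(\xi;\mathcal Y)\le\gamma^2p_jt_{j+1}+JkZ\le2\alpha S_0w .$$
The coordinates of $\xi$ are independent, so Pinsker's inequality gives
$$\sum_{s}\sum_{u\in K_s}\mathbb E\,\bar\xi_{s,u}^2\le2\sum_{s}\sum_{u\in K_s}\mathrm I(\xi_{s,u};\mathcal Y)\le2\,\mathrm I(\xi;\mathcal Y)\le4\alpha S_0w .$$

Let $\bar\Gamma_s=\mathbb E[\Gamma_s\mid\mathcal Y,x]=\sum_{u\in K_s}\bar\xi_{s,u}x_u$. Split this sum according to whether $u\in\mathcal V$.

The part over $\mathcal V$ is the conditional mean of $\sum_{u\in K_s\cap\mathcal V}\xi_{s,u}x_u$. By (a), its second moment is at most $\mathbb E|K_s\cap\mathcal V|\le\alpha w$. By (b), the other part has second moment at most $\sum_u\mathbb E\,\bar\xi_{s,u}^2$. Cauchy–Schwarz now yields
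$$\frac1{S_0}\sum_s\mathbb E|\bar\Gamma_s|\le\sqrt{\alpha w}+\sqrt{4\alpha w}=\frac{3\sqrt w}{10J}.\tag{10}$$

**Step 4: the gaps are large.** The variables $\Gamma_s$ are i.i.d., each a sum of $w$ uniform signs. Since $\mathbb E\Gamma_s^2=w$ and $\mathbb E\Gamma_s^4\le3w^2$, Hölder's inequality gives $\mathbb E|\Gamma_s|\ge\sqrt{w/3}$. The average of the $|\Gamma_s|$ has variance at most $w/S_0\le\alpha w$. Therefore
$$\mathbb E\Big[\mathbf 1_{E_j}\frac1{S_0}\sum_s|\Gamma_s|\Big]\ge\frac{\sqrt{w/3}}J-\frac{\sqrt w}{10J}.\tag{11}$$

**Step 5: conclusion.** Let $a_{t,s}\in[-1,1]$ be the mean action of $\pi^t$ at $s$. By (9), the regret of episode $t$ is at least
$$\frac{p_j\gamma}{2w}\cdot\frac1{S_0}\sum_s\mathbf 1_{E_j}\big(|\Gamma_s|-a_{t,s}\Gamma_s\big).$$
For $t$ in window $j$, fact (c) gives $\mathbb E[\mathbf 1_{E_j}a_{t,s}\Gamma_s]\le\mathbb E|\bar\Gamma_s|$. Combine (10) and (11), and use $1/\sqrt3-4/10>1/6$. Summing over the window gives
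$$\mathbb E[\mathrm{Regret}(T)]\ge(t_{j+1}-t_j)\,\frac{p_j\gamma}{2w}\cdot\frac{\sqrt w}{6J}\ge\frac{\alpha}{24J}\sqrt{S_0m_0\mu}\ge\frac{c_0}{J^4}\sqrt{Zm}\,\Big(\frac Tm\Big)^{\frac1{2J}} .\qquad∎$$

## C Proof of Theorem 3

**Upper bounds.** Apply Theorem 1 with $\delta=1/T$. A learner that owns the data can simulate $\lceil\log_2T\rceil$ refreshes, which makes the last term at most $2Z$. Alternatively, any learner can ignore the data and obtain regret $\lesssim\sqrt{ZT}$ by Lemma 9.

**Lower bounds with full access.** We use a standard construction. Take $S_1=\lfloor Z/4\rfloor$ equally likely initial states with independent uniform signs $\xi_s$. Action $a\in\{\pm1\}$ leads to a final state with reward $\omega$ with probability $(1+a\gamma\xi_s)/2$, and otherwise to a final state with reward $0$. The wrong action costs $\omega\gamma$.

Each observation at $s$ carries at most $\gamma^2$ nats about $\xi_s$. Suppose there are $n_1$ offline observations per state and $\gamma^2(n_1+T'/S_1)\le1/8$. By Pinsker's inequality, the posterior mean of $\xi_s$ has expected absolute value at most $1/2$ throughout the first $T'$ episodes. Each of these episodes uses the wrong action with probability at least $1/4$, so the regret is at least $\omega\gamma T'/4$.

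We make three choices, each with uncovered variance at most $v$.

| Initial pairs | $\omega$ | $\gamma^{-2}$ | $T'$ | Order of the regret |
|---|---|---|---|---|
| covered | $1$ | $8(2n+T/S_1)$ | $T$ | $\min\{T/\sqrt n,\sqrt{ZT}\}$ |
| uncovered | $\min\{1,\sqrt{v/Z}\}$ | $8T/S_1$ | $T$ | $\sqrt{\min\{v,Z\}\,T}$ |
| uncovered | $1$ | $1$ | $\lfloor S_1/8\rfloor$ | $Z$ |

Taking the largest proves the lower bound on $\mathfrak R_{\rm full}$. It also applies to $\mathfrak R_q\ge\mathfrak R_{\rm full}$.

**The refresh term.** Let $\lambda=(T/Z)^{1/(q+1)}$. If $\lambda<12800k^6$, then $Z\sqrt\lambda\lesssim Z$ and the third row suffices. Otherwise $\lambda\ge2$, so $q+1\le k$ and (3) holds with $m=Z$. Theorem 2 then gives $\mathfrak R_q\ge c_0k^{-4}Z\sqrt\lambda$. ∎

## D Technical Lemmas

**Lemma 6 (Multiplicative concentration).** *Let $Y_1,\dots,Y_j\in[0,A]$ be adapted, with conditional means $\mu_l$, and let $\theta\in(0,1]$. Each of the inequalities*
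$$\sum_lY_l\le(1+\theta)\sum_l\mu_l+\frac{2AL}\theta,\qquad\sum_l\mu_l\le(1+\theta)\sum_lY_l+\frac{2AL}\theta$$
*fails with probability at most $e^{-L}$.*

*Proof.* By convexity, the conditional mean of $e^{\pm\theta Y_l/A}$ is at most $\exp\big((e^{\pm\theta}-1)\mu_l/A\big)$. Apply Markov's inequality to the two resulting supermartingales. Then use $e^\theta-1\le\theta+\theta^2$ and $1-e^{-\theta}\ge\theta/(1+\theta)$. ∎

**Lemma 7 (Maurer and Pontil, 2009, Theorems 4 and 10).** *Let $f$ take values in an interval of length $A$. Let $\widehat P$ be the empirical law of $N\ge2$ independent samples from $P$, and let $L\ge1$. The inequalities*
$$|(\widehat P-P)f|\le2\,\widehat{\mathrm{sd}}(f)\sqrt{L/N}+5AL/N,\qquad|\widehat{\mathrm{sd}}(f)-\mathrm{sd}(f)|\le3A\sqrt{L/N}$$
*fail with probability at most $4e^{-L}$ and $2e^{-L}$, respectively.*

The original statements use the unbiased sample variance $V_N$. The forms above follow from $V_N\le2\,\widehat{\mathrm{sd}}(f)^2$, $\ 0\le\sqrt{V_N}-\widehat{\mathrm{sd}}(f)\le A/N$ and $1/(N-1)\le2/N$.

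**Lemma 8 (Jin et al., 2018, Section 4 and Lemma 4.1).** *For all $j,l\ge1$,*
$$\sum_{u=1}^j\alpha_j^u=1,\qquad\max_{u\le j}\alpha_j^u\le\frac{2H}j,\qquad\sum_{u\ge l}\alpha_u^l=1+\frac1H .$$

**Lemma 9 (Zhang et al., 2024, Theorem 1).** *There is an online algorithm, using no offline data, whose regret over $T$ episodes, measured at the realized initial states, is $O\big(\sqrt{ZH^3T\ln^5(ZHT/\delta)}\big)$ with probability at least $1-\delta$.*

That notion of regret has the same expectation as ours, which is all that Theorem 3 uses.
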